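# The Price of Locality in the Distortion-Perception Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling restores an image with perfect perceptual quality at twice the minimum mean squared error (MSE) $D^*$. Freirich, Michaeli and Meir showed that optimal transport of the posterior mean can do better, and computed the optimal distortion-perception (DP) function. We ask how much of this gain is available to a convolutional estimator, that is, a shift-equivariant map with a receptive field of radius $R$ and i.i.d. input noise. Consider stationary problems of power at most one and finite range $r$, whose posterior mean and posterior sampler are themselves local. For $R\ge r$, we prove that the worst-case excess MSE at perfect perceptual quality is of order $\min\{D^*,r/R\}$. In our examples, transport gains almost 3 dB, yet posterior sampling is exactly optimal among convolutional estimators until $R$ reaches order $r/D^*$. For an ergodic source of infinite range, it can remain optimal for every $R$. Finally, in Gaussian deblurring with a symmetric kernel whose frequency response has a simple zero, the excess is of order $R^{-2}$.

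## 1 Introduction

A restoration algorithm whose outputs are distributed like clean images generally cannot also minimize the MSE. Blau and Michaeli [3] identified this tradeoff and showed that its cost is at most a factor of two, which posterior sampling achieves. Freirich, Michaeli and Meir [6] solved the tradeoff for the Wasserstein-2 perception index. They transport the posterior mean optimally onto the prior and interpolate between the two, which gives a quadratic DP function.

Their optimum ranges over all estimators, and the transport acts on the whole image at once. A convolutional network applies one rule to every window of a fixed size. Suppose such a network can compute the posterior mean and sample the posterior exactly. *How large a window does it need in order to realize the gain from transport?*

We study this question for stationary random fields, the image model used in the experiments of [6]. We make three contributions.

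*(i)* For problems of range $r$ and power at most one, radius $R\ge r$ brings an estimator within $O(r/R)$ of the DP function, with no slack in the perception constraint (Theorem 1).

*(ii)* This bound is tight, and the whole gain can be lost. We construct problems with pixelwise posterior mean and posterior sampler in which transport gains almost 3 dB, while no estimator of radius at most $cr/D^*$ improves on posterior sampling. For these radii we find the local DP function exactly, outside an arbitrarily small fraction of the perception range (Theorem 2). For a source of infinite range, the same formula can hold at all radii (Theorem 3).

*(iii)* A polynomial loss already occurs in deblurring a Gaussian moving average. For a three-tap box blur it is of order $R^{-2}$, even for nonlinear estimators (Theorem 4).

The transport step of [6] has motivated practical algorithms [1, 13]. Other restrictions on perceptual estimators are known to be costly, including causality [7] and Lipschitz continuity of deterministic maps [12]. We know of no earlier bounds in terms of the receptive field.

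Transport between stationary processes goes back to Gray, Neuhoff and Shields [8]. Rüschendorf and Sei [14] give conditions under which a sliding-window map is optimal, Kolesnikov and Zaev [9] study the existence of equivariant optimal maps, and O'Connor, McGoff and Nobel [11] approximate optimal stationary plans by block plans. Our upper bound combines block plans with the random partition of [4], in a way that preserves the output law exactly. The lower bounds are the main new results. They use group extensions from ergodic theory and an independence argument familiar from distributed computing [10]. All proofs appear in Appendix A.

## 2 Problem setting and preliminaries

### 2.1 The tradeoff for stationary fields

Let $(X_i,Y_i)_{i\in\mathbb Z^d}$ be a stationary field, where $X$ is the signal and $Y$ the measurement. Pixels are Euclidean vectors, and $d=2$ corresponds to images. For a stationary field $V$, write $\|V\|^2=\mathbb E|V_0|^2$. An *estimator* is a field $\hat X$ that is jointly stationary with $(X,Y)$ and independent of $X$ given $Y$.

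The distance $\bar W$ between two stationary laws is the minimum of $\|V-V'\|$ over their jointly stationary couplings. It is the per-pixel Wasserstein-2 distance in the limit of large images [8]. Couplings with a common marginal can be glued, so $\bar W$ satisfies the triangle inequality. The *perception index* of $\hat X$ is $\bar W(p_X,p_{\hat X})$, and

$$D(P)=\inf\left\{\|X-\hat X\|^2:\ \bar W(p_X,p_{\hat X})\le P\right\}. \tag{1}$$

By gluing, an estimator of index at most $P$ has a *witness*. This is a field $V\sim p_X$, jointly stationary with all other fields in the problem, such that $\|\hat X-V\|\le P$.

Put $X^*=\mathbb E[X|Y]$, $D^*=\|X-X^*\|^2$ and $P^*=\bar W(p_X,p_{X^*})$. Every estimator satisfies $\|X-\hat X\|^2=D^*+\|\hat X-X^*\|^2$. As in [6, Theorem 1], the triangle inequality and linear interpolation then give

$$D(P)=D^*+(P^*-P)_+^2. \tag{2}$$

### 2.2 Local estimators

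Let $Q_R=\{-R,\dots,R\}^d$, and let $U$ be a field of i.i.d. uniform variables, independent of the signal and measurement. An estimator is *$R$-local* if

$$\hat X_i=\Phi\big((Y_{i+j},U_{i+j})_{j\in Q_R}\big)$$

for some measurable $\Phi$. The complexity of $\Phi$ is unrestricted, and we allow $R=\infty$. We denote by $D_R(P)$ the infimum in (1) over $R$-local estimators.

For an integer $r\ge1$, we say that a problem has *range $r$* if:

1. $(X_i,Y_i)$ is a fixed function of $(A_{i+j})_{j\in Q_r}$, for some i.i.d. field $A$;
2. $X^*$ is $r$-local;
3. some $r$-local estimator samples from $p_{X|Y}$.

Conditions 2 and 3 ensure that inference is local, so that any further need for a large window comes from the transport step.

## 3 Main results

### 3.1 The local DP function

**Theorem 1 (Upper bound).** *For a problem of range $r$ with $\|X\|\le1$, every $R\ge r$ and every $P\ge0$,*

$$D_R(P)\le\min\left\{D^*+\big(\sqrt{D^*}-P\big)_+^2,\ \ D(P)+\frac{120\,d\,r}{R}\right\}. \tag{3}$$

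The first term comes from interpolating between $X^*$ and a posterior sample. The second comes from transporting separately within random tiles.

The second term is proportional to the signal power, and does not shrink with $D^*$. It therefore improves on posterior sampling only when $R$ is at least of order $r/D^*$. One might hope to reduce it to $O(D^*r/R)$, for instance by sampling the posterior along the seams between tiles. Our main result rules out any such improvement.

**Theorem 2 (Lower bound).** *For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. For all $d,r\ge1$ and every prescribed $D^*\in(0,c]$, there is a problem of range $r$ with finitely many pixel values in the unit ball of $\mathbb R^5$, a memoryless degradation, and a $0$-local posterior mean and posterior sampler, for which*

$$D^*<D(0)\le(1+\varepsilon)D^*$$

*and the following hold.*

*(a) For every $R\ge r$,*
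$$D_R(0)\ge\min\{2D^*,\ D(0)+cr/R\}.$$

*(b) For $R\le cr/D^*$ and $0\le P\le(1-\varepsilon)P^*$,*
$$D_R(P)=D^*+\big(\sqrt{D^*}-P\big)^2. \tag{4}$$

*(c) For every fixed $P<P^*$, $\ D_R(P)-D(P)=\Theta(1/R)$ as $R\to\infty$.*

Taking $\varepsilon=1/2$ and $D^*=c\Delta$ determines the worst case up to constants.

**Corollary 1.** *Let $0<\Delta\le1$ and $R\ge r$. Over problems of range $r$ with $\|X\|\le1$ and $D^*\le\Delta$,*

$$c_0\min\{\Delta,\ r/R\}\ \le\ \sup\big(D_R(0)-D(0)\big)\ \le\ \min\{\Delta,\ 120\,d\,r/R\},$$

*where $c_0>0$ is an absolute constant.*

**The shape of the curve.** Since $X^*$ is local, $D_R(P)=D^*$ for $P\ge P^*$. For small $\varepsilon$, the local DP function in (b) is thus nearly a step. It stays close to $2D^*$ until just before $P^*$, and then falls to $D^*$. In particular it is neither quadratic nor convex. Lowering the perception index of $X^*$ by the fraction $\varepsilon$ already costs almost 3 dB.

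**Optimality of posterior sampling.** Among all estimators, posterior sampling is optimal precisely when $P^*=\sqrt{D^*}$ [6]. This equality is why (4) also appears in lossy compression with an MSE-optimal encoder [5]. In Theorem 2, the same formula holds although $P^*/\sqrt{D^*}$ is arbitrarily small.

### 3.2 Sources of infinite range

Theorem 1 implies that $D_R(P)\to D(P)$. Ergodicity and local inference do not suffice for this conclusion.

**Theorem 3 (No receptive field suffices).** *For every $\varepsilon\in(0,1)$ and $d\ge1$, there is a bounded ergodic problem with a memoryless degradation and a $0$-local posterior mean and posterior sampler, such that $D^*<D(0)\le(1+\varepsilon)D^*$ and (4) holds for all $0\le R\le\infty$ and $0\le P\le(1-\varepsilon)P^*$.*

In this problem, an estimator attaining $D(0)$ must make a random choice that is consistent across the entire image. No equivariant function of the measurement and i.i.d. noise can make that choice.

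### 3.3 The Gaussian setting

Let $X$ be a scalar, finite moving average of centered white Gaussian noise, with an everywhere positive spectral density $S_X$. Let

$$Y=h*X+\sigma W,$$

where $h$ is a real, finitely supported kernel, $\sigma>0$, and $W$ is independent standard white Gaussian noise. Write $H$ for the frequency response of $h$, and $S_Y=|H|^2S_X+\sigma^2$.

The posterior mean is given by the Wiener filter $F^*=\overline H S_X/S_Y$. This function is analytic, so its taps decay exponentially. The optimal filter at perfect perceptual quality, the stationary counterpart of [6, Theorem 4], is

$$sL,\qquad\text{where}\quad s=\overline H/|H|,\quad L=\sqrt{S_X/S_Y}, \tag{5}$$

with $s=1$ at zeros of $H$. It jumps wherever a real $H$ changes sign.

**Theorem 4 (Gaussian deblurring).** *In this setting, fix $0\le P<P^*$. As $R\to\infty$, with constants depending on the problem and on $P$:*

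*(a) $D_R(P)-D(P)=O(R^{-2})$. If $H$ has no zeros, the difference decays exponentially.*

*(b) If $h$ is symmetric and $H$ has a zero at which $\nabla H\ne0$, then $D_R(P)-D(P)=\Theta(R^{-2})$.*

Part (b) applies to the three-tap box blur $H(\omega)=(1+2\cos\omega_1)/3$. There, coming within $\delta$ of $D^*$ takes radius $O(\log(1/\delta))$, whereas coming within $\delta$ of $D(0)$ at perfect perceptual quality takes radius of order $\delta^{-1/2}$.

## 4 A geometric perspective on the lower bound

We now describe the problem behind Theorem 2. Let $m$ be a large even integer, and put

$$\theta=\pi/m,\qquad z=e^{\mathrm i\theta},\qquad \gamma=1/(8m),\qquad u=(r,0,\dots,0).$$

Let $\Gamma$ be the dihedral group of the $4m$ maps $k\mapsto\pm k+l$ on $\mathbb Z_{2m}$. Fix a bijection $\iota:\Gamma\to\{\gamma,2\gamma,\dots,4m\gamma\}$.

Independently at each site, draw a uniform $g_i\in\Gamma$, a uniform even residue $\nu_i\in\mathbb Z_{2m}$, and a uniform sign $\xi_i$. Set

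$$B_i=g_{i+u}g_i^{-1},\qquad \eta_i=g_i(0),\qquad \mu_i=\eta_i+\nu_i,\qquad \tilde\mu_i=\mu_i+\xi_i.$$

For $0<b\le1/2$ and $a=b\sqrt\theta$, define pixels in $\mathbb R\times\mathbb C\times\mathbb C$ by

$$X_i=\big(\iota(B_i),\ az^{\eta_i},\ bz^{\mu_i}\big),\qquad Y_i=\big(\iota(B_i),\ az^{\eta_i},\ bz^{\tilde\mu_i}\big). \tag{6}$$

The degradation rotates the third component by $\pm\theta$. Any field distributed like $X$, with labels $(B',\eta',\mu')$, obeys two rules:

$$\eta'_{i+u}=B'_i(\eta'_i),\qquad \mu'_i\equiv\eta'_i\pmod 2. \tag{7}$$

When $b$ is small, altering $B$ is very costly relative to $D^*$. If $B$ is kept, the first rule leaves $2m$ solutions along each chain $i+\mathbb Zu$. These are the *sheets* $\eta'_i=g_i(k)$, for $k\in\mathbb Z_{2m}$.

On an even sheet, the second rule forces the third component away from its observed angle. This costs at least as much as posterior sampling, which uses sheet $0$. On sheets $\pm1$ the observed angle is allowed, and the cost is small.

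However, the measurement does not distinguish sheet $k$ from sheet $-k$. Distant windows that try to use odd sheets will therefore often disagree, and the estimator must alter $B$ somewhere between them. This happens with frequency of order $r/R$, which outweighs the saving until $R$ is of order $r/D^*$.

## 5 Conclusion

The gain of optimal transport over posterior sampling can require a large receptive field even when inference is pixelwise. The sharp worst-case loss is of order $R^{-2}$ in our Gaussian deblurring model and $\min\{D^*,r/R\}$ for problems of range $r$, and it need not vanish for ergodic sources. The problems in Theorems 2 and 3 are synthetic, and we have not optimized their constants. They limit what a general guarantee can say, but leave open which rate describes natural images.

## A Proofs of the main results

### A.1 Interpolation and extrapolation

The first lemma is the interpolation step of [6].

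**Lemma 1.** *Suppose $X^*$ and $V\sim p_X$ are $R$-local, and let $\rho=\|V-X^*\|$. Then*

$$D_R(P)\le D^*+(\rho-P)_+^2\le D(P)+\rho^2-(P^*)^2.$$

*Proof.* For $P\ge\rho$, use $X^*$. Otherwise use $V+(P/\rho)(X^*-V)$, which is at distance $P$ from $V$ and $\rho-P$ from $X^*$. The second inequality holds because $\rho\ge P^*$ and $x^2-(x-P)_+^2$ is nondecreasing for $x\ge0$. ∎

**Lemma 2.** *Let $\hat X$ have index at most $P$ and witness $V$. For $\rho>P$, put*

$$t=1-P/\rho,\qquad T=X^*+(\hat X-X^*)/t,\qquad \mathcal E=\|\hat X-X^*\|^2-(\rho-P)^2.$$

*If $P>0$, then*

$$\|V-X^*\|^2+\frac{t}{1-t}\|T-V\|^2\le\rho^2+\frac{\mathcal E}{t}. \tag{8}$$

*If $\rho=P^*$ and $0\le P<P^*$, then $\mathcal E=\|X-\hat X\|^2-D(P)$, and both $\|V-X^*\|^2-(P^*)^2$ and $\|T-V\|^2$ are at most $\mathcal E/t^2$.*

*Proof.* Expanding squares gives

$$t(1-t)\|V-X^*\|^2+t^2\|T-V\|^2=(1-t)\|\hat X-X^*\|^2+t\|\hat X-V\|^2.$$

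The right side is at most $t(1-t)\rho^2+(1-t)\mathcal E$, which proves (8). For $P>0$, the last claim follows from (8) and $\|V-X^*\|\ge P^*$. For $P=0$, it holds because $T=\hat X=V$. ∎

### A.2 Proof of Theorem 1

Lemma 1 applied to the posterior sampler gives the first term of (3). It also gives the second when $R<20r$, since $D^*\le1$. Assume $R\ge20r$ and set $n=\lfloor R/4\rfloor\ge R/5$.

Write $X=G(A)$, where $G$ is a sliding-window map of radius $r$. Take an optimal coupling $(X^*,V^\circ)$ with $V^\circ\sim p_X$. By gluing, adjoin a jointly stationary field $A^\circ\sim p_A$ with $V^\circ=G(A^\circ)$.

**Construction.** Use the noise $U$ to give the sites i.i.d. uniform marks. Let $\ell(i)$ be the site of smallest mark in $i+Q_n$. Define the *core* of a site $v$ by

$$I_v=\{i:\ \ell(j)=v\text{ for all }j\in i+Q_{2r}\}.$$

The sets $I_v+Q_{2r}$ are disjoint, and $X_i^*$ depends only on $A$ in $i+Q_{2r}$. Hence, given the marks, the restrictions of $X^*$ to the cores are independent.

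On each core, draw $\hat A_{I_v}$ from the conditional law of $A^\circ_{I_v}$ given $X^*_{I_v}$, using further noise stored at $v$. By stationarity, the sampling rule need depend only on $I_v-v$. Outside the cores, draw fresh independent copies of $A_0$. Given the marks, $\hat A$ is i.i.d. Thus $V=G(\hat A)$ has exactly the law $p_X$, even conditionally on the marks.

**Locality.** A core meeting $Q_r$ has its center $v$ in $Q_{n+r}$ and lies in $Q_{2n+r}$. It is determined by the marks in $Q_{3n+3r}$, and $X^*$ on it is determined by $Y$ in $Q_{2n+2r}$. Since $3n+3r\le R$, the field $V$ is $R$-local.

**Distortion.** If $\ell$ is constant on $Q_{3r}$, then $Q_r$ lies in one core. Given such marks, $(X_0^*,V_0)$ has the law of $(X_0^*,V_0^\circ)$. This event occurs whenever the smallest mark in $Q_{n+3r}$ lies in $Q_{n-3r}$, so it fails with probability at most

$$1-\left(1-\frac{12r}{2n+6r+1}\right)^d\le\frac{6dr}{n}.$$

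For any marks, the conditional mean of $|V_0-X_0^*|^2$ is at most $4$. Therefore

$$\|V-X^*\|^2\le(P^*)^2+24dr/n\le(P^*)^2+120dr/R,$$

and Lemma 1 finishes the proof. ∎

### A.3 Proof of Theorem 2

We use the problem (6). Given $Y$, the labels $\mu_i$ are independent and uniform on $\{\tilde\mu_i-1,\tilde\mu_i+1\}$. Posterior sampling is therefore pixelwise, and

$$X_i^*=\big(\iota(B_i),\ az^{\eta_i},\ b\cos\theta\,z^{\tilde\mu_i}\big),\qquad D^*=b^2\sin^2\theta.$$

Set $c=\gamma^2/m^3$. Since $c\le\frac14\sin^2\theta$, every $D^*\in(0,c]$ is obtained with some $b\le1/2$. Define

$$P_0^2=a^2\sin^2\theta=\theta D^*,\qquad P_1^2=a^2|1-z|^2+b^2(1-\cos\theta)^2.$$

The ratio $P_1/P_0$ depends only on $m$ and tends to $1$ as $m\to\infty$. We take $m$ large enough that $P_1^2\le\varepsilon D^*$. One further lower bound on $m$, depending only on $\varepsilon$, is imposed in part (b).

Let $V\sim p_X$ be jointly stationary with $(g,\nu,\xi,U)$, with labels $(B',\eta',\mu')$. Define its sheet index and two probabilities:

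$$k_i=g_i^{-1}(\eta'_i),\qquad \lambda=\mathbb P(k_0\text{ is odd}),\qquad \beta=\mathbb P(B_0'\ne B_0).$$

By (7), $B_i'=B_i$ implies $k_{i+u}=k_i$. Hence, for every $n\ge1$,

$$\mathbb P(k_0,k_u,\dots,k_{nu}\text{ are not all equal})\le n\beta. \tag{9}$$

**Lemma 3.** *We have $P^*=P_1$, and every such $V$ satisfies*

$$\|V-X^*\|^2\ge\gamma^2\beta+(1-\lambda)D^*+\lambda P_1^2. \tag{10}$$

*Proof.* The first component contributes at least $\gamma^2\beta$. Note that $\eta'_0=\eta_0\pm k_0$. If $k_0$ is even, then $\mu_0'-\tilde\mu_0$ is odd, and the third component contributes

$$b^2\big(1+\cos^2\theta-2\cos\theta\cos((\mu'_0-\tilde\mu_0)\theta)\big)\ge b^2\sin^2\theta=D^*.$$

If $k_0$ is odd, the second component contributes at least $a^2|1-z|^2$, and the third at least $b^2(1-\cos\theta)^2$. This proves (10), and with it $P^*\ge P_1$.

For the reverse inequality, take $V_i=(\iota(B_i),az^{g_i(1)},bz^{\tilde\mu_i})$. The maps $k\mapsto g_i(k+1)$ have the same joint law as the $g_i$ and produce the same $B$. Given $g$, the residues $\tilde\mu_i-g_i(1)$ are i.i.d. uniform even residues. Thus $V\sim p_X$ and $\|V-X^*\|=P_1$. ∎

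By (2), it follows that $D^*<D(0)\le(1+\varepsilon)D^*$. We use two further properties of the construction.

**Symmetry.** Replacing every $g_i$ by $k\mapsto g_i(-k)$ preserves the joint law of $(g,\nu,\xi,U)$. It fixes $Y$, and therefore fixes the output of every local estimator.

**Independence.** For finite $R\ge r$, put $N=\lfloor2R/r\rfloor+2\le4R/r$. An $R$-local output at $i$ depends only on variables at sites whose first coordinate lies in $[i_1-R,\ i_1+R+r]$. These ranges are disjoint for $i=0,Nu,2Nu,\dots$.

Together, these properties prevent a local estimator from following an odd sheet.

**Lemma 4.** *For every $V$ as above and every $R$-local $T$,*

$$\|T-V\|^2\ge P_0^2\big(\lambda-m^2N\beta-m^{-1/2}\big).$$

*Proof.* Write $T_i^{(2)}$ for the second component of $T_i$. For odd $k$, let

$$f_i(k)=\min\big\{|T_i^{(2)}-az^{g_i(k)}|^2,\ 2P_0^2\big\}.$$

Since $m$ is even, the points $az^{g_i(k)}$ and $az^{g_i(-k)}$ are at distance $2a|\sin k\theta|\ge2P_0$. Hence $f_i(k)+f_i(-k)\ge2P_0^2$. By symmetry, $\mathbb Ef_i(k)\ge P_0^2$.

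Let $\bar f(k)$ be the average of $f_i(k)$ over the $m^2$ sites $i=jNu$, $0\le j<m^2$. The terms are independent, so $\operatorname{Var}\bar f(k)\le P_0^4/m^2$. There are $m$ odd residues, and therefore

$$\mathbb E\max_{k\text{ odd}}\big(P_0^2-\bar f(k)\big)_+\le\Big(\sum_{k\text{ odd}}\operatorname{Var}\bar f(k)\Big)^{1/2}\le P_0^2m^{-1/2}.$$

By (9), with probability at least $\lambda-m^2N\beta$, the index $k_i$ takes a single odd value at all these sites. On that event, the average of $|T_i-V_i|^2$ over the sites is at least $\bar f(k_0)$. Taking expectations proves the lemma. ∎

**Part (a).** Let $V\sim p_X$ be $R$-local. Then $k_0$ and $k_{Nu}$ are independent, and their common law is invariant under negation. No odd residue equals its negative, because $m$ is even. Each odd value thus has probability at most $1/2$, and (9) gives

$$N\beta\ge\mathbb P(k_0\ne k_{Nu})\ge\lambda/2.$$

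Substituting in (10),

$$\|V-X^*\|^2\ge(1-\lambda)D^*+\lambda\left((P^*)^2+\frac{\gamma^2r}{8R}\right).$$

Since $c\le\gamma^2/8$, this proves (a).

**Part (b).** The upper bound is Lemma 1 applied to the posterior sampler. For the lower bound we may assume $R\ge r$, because $D_R$ is nonincreasing in $R$ and $r\le cr/D^*$. The case $P=0$ then follows from (a).

Let $0<P\le(1-\varepsilon)P^*$. Suppose an $R$-local $\hat X$ of index at most $P$ has distortion strictly below (4), and let $V$ be its witness. Apply Lemma 2 with $\rho=\sqrt{D^*}$, so that $\mathcal E<0$. The field $T$ is $R$-local. Combining (8) and (10),

$$\gamma^2\beta+\frac{t}{1-t}\|T-V\|^2<\lambda D^*. \tag{11}$$

In particular, $\lambda>0$. We show that $\lambda$ must be close to $1$.

Round the third component of $T_i$ to a nearest point $bz^j$, breaking ties by a fixed rule. Let $J_i\in\{0,1\}$ be the parity of $j-\eta_i$, which is an $R$-local function. Distinct points $bz^j$ are at least $\sqrt{D^*}$ apart, and $k_i\equiv\mu_i'-\eta_i\pmod2$. Hence

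$$p:=\mathbb P(J_0\not\equiv k_0\bmod 2)\le\frac{4\|T-V\|^2}{D^*}\le4\lambda\frac{1-t}{t}.$$

Put $\lambda'=\mathbb EJ_0$, so that $|\lambda-\lambda'|\le p$. Independence and (9) give

$$2\lambda'(1-\lambda')=\mathbb P(J_0\ne J_{Nu})\le2p+N\beta.$$

It follows that $\lambda(1-\lambda)\le2p+N\beta/2$. Also, (11) and $ND^*\le4c$ give $N\beta\le4\lambda/m^3$. Dividing by $\lambda$,

$$1-\lambda\le8\,\frac{1-t}{t}+\frac{2}{m^3}.$$

Now apply Lemma 4 to $\hat X$ itself:

$$P^2\ge\|\hat X-V\|^2\ge P_0^2\left(1-8\,\frac{1-t}{t}-\frac2{m^3}-\frac4m-\frac1{\sqrt m}\right).$$

Here $1-t\le P^*/\sqrt{D^*}=O(m^{-1/2})$ and $P_0/P^*\to1$, uniformly in all other parameters. For $m$ large in terms of $\varepsilon$, the right side exceeds $(1-\varepsilon)^2(P^*)^2$. This contradiction proves (b).

**Part (c).** The upper bound is Theorem 1. For the lower bound, let $\hat X$ be $R$-local, with index at most $P$, witness $V$ and distortion $D(P)+\mathcal E$. By Lemma 2 with $\rho=P^*$ and by (10), each of $\beta$, $1-\lambda$ and $\|T-V\|^2$ is $O(\mathcal E)$, with constants independent of $R$. Lemma 4 then gives $1-m^{-1/2}\le CN\mathcal E$. Hence $\mathcal E=\Omega(1/R)$. ∎

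### A.4 Proof of Theorem 3

We replace the first component of (6) by a chirp that determines $B$ and cannot be altered locally. Keep the notation of A.3 and take $b=1/2$. Choose $m$ so that $P_1^2\le\varepsilon D^*$ and $P_0>(1-\varepsilon)P_1$.

Fix an irrational $\alpha$. We use the following special case of Zimmer's theorem [15]: for a finite group $\Gamma$, there is a measurable $\psi:\mathbb R/\mathbb Z\to\Gamma$ such that $(x,g)\mapsto(x+\alpha,\psi(x)g)$ is ergodic for the uniform measure. Start from independent uniform $x_0,\phi_0\in\mathbb R/\mathbb Z$ and $g_0\in\Gamma$, and define for $i\in\mathbb Z$

$$x_{i+1}=x_i+\alpha,\qquad \phi_{i+1}=\phi_i+x_i,\qquad g_{i+1}=\psi(x_i)g_i.$$

If $d>1$, let these variables depend only on the first coordinate of the site. Define $\nu,\xi,\eta,\mu,\tilde\mu$ as before, and replace $\iota(B_i)$ in (6) by $\frac12e^{2\pi\mathrm i\phi_i}$. The posterior law of $\mu$ is unchanged. The coupling in the proof of Lemma 3 still shows that $P^*\le P_1$.

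**Ergodicity.** The pair $(x,\phi)$ is Anzai's skew product [2], and the usual Fourier argument extends to the triple. Suppose $\sum_nf_n(x,g)e^{2\pi\mathrm in\phi}$ is an invariant function in $L^2$. Then

$$f_n(x+\alpha,\psi(x)g)\,e^{2\pi\mathrm inx}=f_n(x,g).$$

Thus $f_0$ and every $|f_n|$ are constant. The product $\Psi_n(x)=\prod_{g\in\Gamma}f_n(x,g)$ satisfies $\Psi_n(x+\alpha)e^{2\pi\mathrm i(4mn)x}=\Psi_n(x)$. For $n\ne0$, the moduli of its Fourier coefficients are periodic and square summable, so they vanish. Hence $f_n=0$, and $(x,\phi,g)$ is ergodic. So is its product $\Omega$ with the i.i.d. field $(\nu,\xi,U)$.

**Ergodic couplings.** Consider an ergodic coupling of $\Omega$ with a field $V\sim p_X$, and mark the variables read from $V$ by primes. The difference $x_i'-x_i$ is shift invariant, so it equals a constant $\zeta$. If $\zeta=0$, then $k_i=g_i^{-1}(\eta'_i)$ is also invariant and equals a constant $k$. There are three cases.

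1. $\zeta\ne0$. A shift multiplies $e^{2\pi\mathrm i(\phi'_0-\phi_0)}$ by $e^{2\pi\mathrm i\zeta}\neq1$, so its mean is zero. Thus $\|V-X^*\|^2\ge1/2\ge D^*$.
2. $\zeta=0$ and $k$ is even. Then $\|V-X^*\|^2\ge D^*$, as in Lemma 3.
3. $\zeta=0$ and $k$ is odd. Then $\|V-X^*\|\ge P_1$, as in Lemma 3. Moreover, the symmetry of A.3 still holds, so every $\infty$-local $\hat X$ satisfies
$$\|\hat X-V\|^2\ge\tfrac12\sum_{\pm}\mathbb E\big|\hat X_0^{(2)}-az^{g_0(\pm k)}\big|^2\ge P_0^2.$$

Since $\Omega$ and $X$ are ergodic, every stationary coupling of their laws is a mixture of ergodic couplings. The three cases therefore give $P^*=P_1$.

Now let $\hat X$ be $\infty$-local, with index at most $P\le(1-\varepsilon)P^*<P_0$. By the same decomposition, it has a witness $V$ whose coupling with $\Omega$ is ergodic. Case 3 is excluded, so

$$\|\hat X-X^*\|\ge\|V-X^*\|-P\ge\sqrt{D^*}-P.$$

Lemma 1 gives the matching upper bound, already for $R=0$. ∎

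### A.5 Proof of Theorem 4

Integrals below are over the frequency torus with normalized measure. For a square-integrable field $V$ jointly stationary with $Y$, let $F_V$ be the transfer function of its orthogonal projection onto the closed linear span of $Y$. The map $V\mapsto F_V$ is linear, and it has three properties.

1. $\sigma^2\int|F_V|^2\le\int|F_V|^2S_Y\le\|V\|^2$.
2. If $V\sim p_X$, then $|F_V|\le L$ almost everywhere. Indeed, the residual is uncorrelated with $Y$ at every lag, so its spectral density is $S_X-|F_V|^2S_Y$.
3. If $V$ is $R$-local, then $F_V$ is a trigonometric polynomial with frequencies in $Q_R$. Indeed, an element of the Gaussian span of $Y$ that is orthogonal to $Y_{Q_R}$ is independent of $(Y_{Q_R},U)$, and hence orthogonal to $V_0$.

We have $\mathbb E[X_0^*V_0]=\operatorname{Re}\int HS_XF_V$. By property 2, the filter (5) maximizes this expression over $V\sim p_X$. Consequently, every $V\sim p_X$ satisfies

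$$\|V-X^*\|^2-(P^*)^2=2\int S_X\big(|H|L-\operatorname{Re}(HF_V)\big). \tag{12}$$

**Part (a).** Call a function a *sum of squares* if it is a finite sum $\sum_l|q_l|^2$ of squared moduli of trigonometric polynomials of degree $O(n)$. If the function is even, averaging over $\pm\omega$ lets us take the $q_l$ to have real coefficients. It is then the spectral density of a Gaussian field generated from $U$ within radius $O(n)$.

Let $\varphi$ be a product of triangular windows on $Q_n$, normalized in $\ell^2$, and put $K=|\hat\varphi|^2$. This Jackson-type kernel is even and has integral one. Its Fourier coefficients are

$$1-\tfrac12\|\varphi-\varphi(\cdot+j)\|_2^2=1-O(|j|^2/n^2).$$

Hence $\|M-K*M\|_\infty=O(n^{-2})$ for every smooth $M$. Put $s_n=K*s$. Since $|s|=1$,

$$1-|s_n(\omega)|^2=\tfrac12\iint K(\omega-v)K(\omega-v')\,|s(v)-s(v')|^2\,dv\,dv'.$$

The right side is a positive semidefinite Hermitian form in the characters with frequencies in $Q_{2n}$. It is therefore a sum of squares.

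Let $p_n$ be the Fourier series of $\sqrt{(S_X-\delta)/S_Y}$ truncated to $Q_n$, with $\delta=n^{-2}$. These functions are bounded and analytic on a common complex neighborhood of the torus for $0\le\delta\le\frac12\min S_X$. Thus

$$S_X-p_n^2S_Y=\delta+e_n,$$

where $e_n$ is a real trigonometric polynomial of degree $O(n)$ whose coefficients have absolute sum $O(e^{-\kappa n})$, for some $\kappa>0$. For large $n$, $\delta+e_n$ is a sum of squares, because each expression $2|w|+2\operatorname{Re}(we^{\mathrm ij\cdot\omega})$ is a squared modulus.

The filter $F=s_np_n$ has real taps, and

$$S_X-|F|^2S_Y=S_X(1-|s_n|^2)+|s_n|^2(S_X-p_n^2S_Y)$$

is an even sum of squares, since $S_X$ is the spectrum of a finite moving average. Filter $Y$ by $F$ and add independent Gaussian noise with this spectral density. The result $V$ is $O(n)$-local and has exactly the law $p_X$. With $M=S_XHL$, the right side of (12) equals

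$$2\operatorname{Re}\int M(s-s_n)+O(n^{-2})=2\operatorname{Re}\int(M-K*M)\,s+O(n^{-2})=O(n^{-2}).$$

If $H$ has no zeros, then $s$ is analytic. In that case let $F$ be the truncation of $s\sqrt{(S_X-\delta)/S_Y}$, with $\delta=e^{-\kappa n/2}$ and $\kappa$ small enough. Again $S_X-|F|^2S_Y$ is a sum of squares, and now (12) is exponentially small.

Choose $n$ proportional to $R$ so that $V$ is $R$-local. Truncating the Wiener filter gives an $R$-local $\tilde X$ for which $\tau=\|\tilde X-X^*\|$ is exponentially small. For large $R$ we have $\|V-\tilde X\|>P$, so we can move from $V$ a distance $P$ toward $\tilde X$. The resulting estimator has index at most $P$ and lies within $\|V-X^*\|-P+2\tau$ of $X^*$. This proves (a).

**Part (b).** Now $H$ is real and $s$ is its sign. Let $\hat X$ be $R$-local, with index at most $P$, witness $V$ and distortion $D(P)+\mathcal E$. Constants below do not depend on $R$ or $\hat X$.

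Put $t=1-P/P^*$ and $J=(1-t)F^*+tF_V$. By property 2, $|J|\le C$. By Lemma 2 and property 1, $\int|J-F_{\hat X}|^2\le C\mathcal E$.

Let $J_R$ be the convolution of $J$ with the product de la Vallée Poussin kernel. This kernel has $L^1$ norm at most $3^d$, has frequencies in $Q_{2R}$, and reproduces polynomials with frequencies in $Q_R$. By Bernstein's inequality, $J_R$ is $CR$-Lipschitz. By property 3 the kernel reproduces $F_{\hat X}$, so $\int|J-J_R|^2\le C\mathcal E$. Define

$$v=\frac{\operatorname{Re}F_V}{L}\in[-1,1],\qquad f=\frac{\operatorname{Re}J_R-(1-t)F^*}{tL}.$$

Then $f$ is $CR$-Lipschitz and $\int(f-v)^2\le C\mathcal E$. Lemma 2 and (12) give $\int|H||s-v|\le C\mathcal E$. Since $|s-v|\le2$, we obtain

$$\int|H|\,(s-f)^2\le C\mathcal E. \tag{13}$$

After permuting coordinates, assume $\partial_1H\ne0$ at the given zero. Every nearby line parallel to the first axis contains a point $x$ at which $H$ changes sign. Moreover, $|H|\ge c'|\omega_1-x|$ on a fixed interval around $x$, uniformly over these lines.

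On one side of $x$, the value of $s$ differs from $f(x)$ by at least $1$. On that side, $|s-f|\ge1/2$ throughout an interval of length $1/(2CR)$ adjacent to $x$. Each such line therefore contributes $\Omega(R^{-2})$ to the integral in (13). Integrating over the remaining coordinates gives $\mathcal E=\Omega(R^{-2})$. Together with (a), this proves (b). ∎
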